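# How Many Action Transitions Does a Policy Gradient Estimate Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Grudic and Ungar (2000) proposed estimating the policy gradient at *action transitions*, the times at which an agent changes its action. A stochastic policy typically makes order $H$ transitions in an episode of $H$ small steps. We determine how many are needed, allowing any estimator and any number of episodes. Our setting is a deterministic environment in $\mathbb R^N$ with finitely many actions and Lipschitz dynamics, reward, log-policy and score. For $N\ge4$, large $H$ and $\varepsilon\le c/N^2$, worst-case error $\varepsilon$ takes a budget of

$$\Theta\Big(\min\big\{H,\sqrt{NH\log(1/\varepsilon)}\big\}\Big)$$

transitions per episode. The upper bound rests on a reachability theorem: a typical state of the policy can be reached, to exponential accuracy, with far fewer transitions than the policy used. We also give an exactly unbiased direct sampling estimator with bounded variance and $O(\sqrt H)$ expected transitions, and show that this order is optimal for $N\ge 4$. Finally, in the same parameter range, for known dynamics and Gaussian reward noise of variance at least $1/H$, we determine the total number of transitions up to a constant factor.

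## 1. Introduction

Policy Gradient (*PG*) algorithms improve a stochastic policy $\pi(s,a;\theta)$ by estimating the derivative of its expected reward. REINFORCE (Williams, 1992) takes a term from every time step. The Action Transition Policy Gradient (*ATPG*) algorithm of Grudic and Ungar (2000) takes a term only when the action changes, because two actions can then be compared at nearby states. They analyze it for small steps, under Lipschitz conditions on $\pi$ and on the value function $Q^\pi$.

As the steps shrink, however, a fixed stochastic policy keeps changing its action at a constant fraction of them. Localization then saves only a constant factor. To save more, the agent must execute fewer transitions than its policy would, and still recover the gradient of that policy.

One approach is to hold each sampled action for several steps. Metelli et al. (2020) and Zhong (2026) study the reward lost by doing so. Jia et al. (2025) show that, for sufficiently smooth problems, the gradient bias is of the order of the holding time. Lipschitz conditions do not give such a bound. For a walk with $H$ steps $\pm1/H$, taken with probabilities $(1\pm\theta)/2$, and final reward $H^{-1/2}\sin(\sqrt H s)$, the gradient at $\theta=0$ tends to $e^{-1/2}$. Holding each action for two steps changes the limit to $e^{-1}$.

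A second approach comes from control theory. Sum-up rounding follows a given trajectory to within $O(1/K)$ using $K$ switches (Sager et al., 2012). This suggests that $\sqrt H/\varepsilon$ transitions suffice for gradient error $\varepsilon$, which we confirm in Section 5. Caponigro et al. (2018) study the related question of approximating chattering optimal controls with few switches. Existing lower bounds for PG methods concern variance or sample size (e.g., Munos, 2006; Ziemann et al., 2022; Cesani et al., 2026). We know of none for the number of transitions.

This paper gives matching upper and lower bounds on that number. The factor $\sqrt H$ cannot be avoided, but at high accuracy the factor $1/\varepsilon$ should be replaced by $\sqrt{N\log(1/\varepsilon)}$.

## 2. The Transition Bounds

Let $\mathrm{err}(K)$ be the smallest worst-case error attainable with at most $K$ transitions in each episode, over the problems defined in Section 3. Put

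$$\kappa=K^2/H,\qquad K_\varepsilon=\min\big\{H,\sqrt{NH\log(1/\varepsilon)}\big\}.$$

For $N\ge4$, $H\ge2^{15}$ and $K\le2^{-15}H$, we prove

$$c\,(1+\kappa)^{-3/2}e^{-C\kappa/N}\;\le\;\mathrm{err}(K)\;\le\;C\min\{\kappa^{-1/2},\,e^{-c\kappa/N}\}.\tag{1}$$

Thus, as $H$ grows, the error can vanish if and only if $K/\sqrt H\to\infty$. For $\varepsilon\le c/N^2$, the budget needed for error $\varepsilon$ is $\Theta(K_\varepsilon)$ (Theorem 4).

The intuition is as follows. Under $\pi$, the state fluctuates on the scale $H^{-1/2}$, and the gradient is sensitive to the reward on this scale. A path with $K$ transitions oscillates on the scale $1/K$. The two scales meet at $K=\sqrt H$. Beyond that point it is wasteful to follow the whole trajectory of the policy. Each of its states can be reached in a separate episode, by a different route.

Two further results count transitions over all episodes. Unbiased estimation with bounded variance takes $\Theta(\sqrt H)$ expected transitions (Theorem 2). With known dynamics and reward noise of variance $\sigma^2\ge1/H$, error $\varepsilon$ takes $\Theta(\sigma^2H\varepsilon^{-2}K_\varepsilon)$ in the range above (Theorem 5).

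Several tools are borrowed. The lower bound uses the observation behind Fuller's (1960) example, that staying near a surface requires frequent switching. The unbiased estimator uses multilevel Monte Carlo with a random level (Giles, 2008; Rhee & Glynn, 2015). The reachability proof adapts the forward and backward martingale method (Lyons & Zheng, 1988; Peyre, 2008) for the Carne–Varopoulos bound. That bound controls the distance travelled by a reversible chain. We apply the method to the number of action changes needed to reach a state.

## 3. Policy Gradient RL Formulation

Fix $k\ge3$ and a set of $M\ge2$ actions. An episode has $H\ge2k$ steps of duration $\delta=1/H$:

$$s_0=0,\qquad s_{t+1}=s_t+\delta f(s_t,a_t)\in\mathbb R^N.$$

It ends with reward $R(s_H)$. A bounded Lipschitz reward rate can be included by accumulating it in an extra coordinate.

We take $\theta$ to be a scalar, since the same episodes serve every coordinate of a vector parameter. At the current $\theta$, write $\psi=\partial\log\pi/\partial\theta$. A problem $(f,R,\pi)$ is *admissible* if, in the Euclidean norm,

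- $|f|\le k$ and $|\psi|\le k$;
- $f(\cdot,a)$, $R$, $\log\pi(\cdot,a)$ and $\psi(\cdot,a)$ are $k$-Lipschitz for every $a$.

For any constant baseline $\beta$, the gradient of the expected reward is

$$g=E\big[(R(s_H)-\beta)\Psi\big],\qquad\Psi=\sum_{t<H}\psi(s_t,a_t).\tag{2}$$

An *estimator* knows $\pi$ but not $f$ or $R$. It runs finitely many episodes, choosing actions by any adaptive randomized rule. It observes all states and rewards and returns $\hat g$. Its error is $E|\hat g-g|$. A *transition* is a time $t$ with $a_t\ne a_{t+1}$, and a *word* is a sequence of actions.

Constants $c,C>0$ depend only on $k$ and $M$ and may change from line to line. We write $\|X\|_p=(E|X|^p)^{1/p}$.

To couple trajectories, we generate actions as $a_t=A(s_t,u_t)$. Here the $u_t$ are independent and uniform, and $A(s,\cdot)$ is the inverse distribution function of $\pi(s,\cdot)$. Then

$$\Pr\{A(s,u)\ne A(s',u)\}\le C|s-s'|.\tag{3}$$

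Let $\bar f(s)=\sum_a\pi(s,a)f(s,a)$, which is $C$-Lipschitz. Define $\bar s_0=0$ and $\bar s_{t+1}=\bar s_t+\delta\bar f(\bar s_t)$.

**Lemma 1: Stability.** *Run two admissible problems $(f,R,\pi)$ and $(f',R',\pi)$ with the same $u_t$, from initial states independent of the $u_t$.*

*(a) If $|s_0|\le\sqrt\delta$, then $\|s_t-\bar s_t\|_4\le C\sqrt\delta$ and $\|\Psi\|_4\le C\sqrt H$. In particular, $|g|\le C$.*

*(b) $E|s_t-s'_t|\le C\big(E|s_0-s_0'|+\max_{j<H}E|(f-f')(s_j,a_j)|\big)$.*

*(c) Suppose $s_0=s_0'=0$. If $E|(R-R')(s_H)|$ and all $E|(f-f')(s_j,a_j)|$ are at most $\eta\sqrt\delta$, then $|g-g'|\le C\sqrt\eta$.*

**Proof:** A sum of $t$ martingale differences of norm at most $L$ has $L^4$ norm at most $L\sqrt{2t}$, in any dimension. This follows by expanding the fourth power one step at a time. It gives the bound on $\Psi$, and bounds the last term of

$$s_t-\bar s_t=s_0+\delta\sum_{j<t}\big(\bar f(s_j)-\bar f(\bar s_j)\big)+\delta\sum_{j<t}\big(f(s_j,a_j)-\bar f(s_j)\big).$$

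Gronwall's inequality and (2) give (a).

By (3), $E|f'(s_j,a_j)-f'(s'_j,a'_j)|\le CE|s_j-s_j'|$. Gronwall's inequality then gives (b).

For (c), write $g=E[XY]$, where $X=\sqrt H(R(s_H)-ER(s_H))$ and $Y=\sqrt\delta\,\Psi$. Define $X',Y'$ likewise. By (a), all four variables have $L^4$ norm at most $C$. By (b), $\|X-X'\|_1\le C\eta$. Orthogonality of martingale differences, (3) and (b) give

$$\|Y-Y'\|_2^2=\delta\sum_tE|\psi(s_t,a_t)-\psi(s_t',a_t')|^2\le C\max_tE|s_t-s_t'|\le C\eta.$$

By Hölder's inequality,

$$|g-g'|\le\|X-X'\|_1^{1/2}\|X-X'\|_2^{1/2}\|Y\|_4+\|X'\|_2\|Y-Y'\|_2\le C\sqrt\eta.\qquad\square$$

Part (b) also shows that $Q^\pi$ is $C$-Lipschitz in the state at each time. Admissible problems therefore have the smoothness assumed by Grudic and Ungar, uniformly in $\delta$.

## 4. Action Transition Lower Bound

### 4.1 A Test for Frequent Transitions

We build an environment whose reward is hidden from every episode with at most $K$ transitions. Assume $N\ge4$, $H\ge2^{15}$ and $0\le K\le2^{-15}H$.

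The actions are $\pm1$, chosen with probabilities $(1\pm\theta)/2$ in every state, and $\theta=0$. Thus $\psi(s,a)=a$. If $M>2$, split these actions into equally likely duplicates. Set

$$n=\max\{1,\,320^2(K+1)^2\delta\},\qquad m=H/n,\qquad q=e^{-1/m},\qquad W=16\sqrt m.$$

Our assumptions give $m\ge2^{11}$. Define a discounted sum of past actions, and a measure of the time it spends near zero:

$$v_0=0,\quad v_{t+1}=q(v_t+a_t),\qquad\phi(v)=(1-|v|/W)_+,\qquad\Phi=\delta\sum_{t<H}\phi(v_t).$$

Under $\pi$ we have $Ev_t^2\le\sum_{i\ge1}q^{2i}\le m$. Hence $E(1-\Phi)\le1/16$, and Markov's inequality gives

$$\Pr\{\Phi\ge1/2\}\ge7/8.\tag{4}$$

Now consider a run of equal actions. During it $v_t$ is monotone, and whenever $|v_t|<W$,

$$a_t(v_{t+1}-v_t)\ge1-(1+W)/m\ge1/2.$$

So the run contains at most $4W+1\le80\sqrt m$ times with $\phi(v_t)>0$. Every word with at most $K$ transitions therefore satisfies

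$$\Phi\le80(K+1)\sqrt m\,\delta\le1/4.\tag{5}$$

### 4.2 A Lipschitz Environment

The recursion for $v_t$ forgets at rate $n$ per unit time, which Lipschitz dynamics cannot do when $n$ is large. We obtain the same effect by giving new actions exponentially increasing weights. Several coordinates take turns, so that the weights in use never become too small.

Let $d=\min\{N-3,\lfloor n\rfloor\}$, and put

$$\lambda_i(\tau)=\tfrac1n e^{-n|\tau-i/d|}\quad(1\le i\le d),\qquad\mu=\sqrt\delta\,n^{-3/2}e^{-2n/d}.$$

The state is $(\tau,x_1,\dots,x_d,y,z)$, with any remaining coordinates idle. Define

$$f=\big(1,\;a\lambda_1(\tau),\dots,a\lambda_d(\tau),\;a,\;\mu F(\tau,x)\big),$$

$$R=\operatorname{sign}(y)\min\{|y|,(z-\mu/4)_+\}.$$

The function $F$ is chosen in the proof so that $z_H=\mu\Phi$.

**Theorem 1: Transition Lower Bound.** *Let $N\ge4$, $H\ge2^{15}$ and $K\le2^{-15}H$. There is an admissible problem in which every episode with at most $K$ transitions has reward zero, every episode has $|R(s_H)|\le128g\sqrt\delta$, and*

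$$g\ge c(1+\kappa)^{-3/2}e^{-C\kappa/N}.$$

*Consequently $\mathrm{err}(K)\ge g$, even if the estimator is given $f$.*

**Proof:** For every word, whenever $t\delta\le i/d$,

$$x_{i,t}=\delta\sum_{j<t}\lambda_i(j\delta)a_j=\delta\lambda_i(t\delta)\,v_t.\tag{6}$$

Taking $i=d$ shows that $F(\tau_t,x_t)=\phi(v_t)$ is a well-defined function on the reachable pairs $(\tau,x)$.

We claim it is $(1/\mu)$-Lipschitz. Note that $d\le n\le1/(2\mu)$. Take two reachable pairs with $\tau\le\tau'$. If $\tau'-\tau\ge1/d$, their values differ by at most $1\le d(\tau'-\tau)$. Otherwise both times lie in $[(i-2)/d,\,i/d]$ for some $1\le i\le d$. By (6), both values are then given by

$$\Big(1-\frac{|x_i|}{W\delta\lambda_i(\tau)}\Big)_+.$$

On this strip, the expression has Lipschitz constant at most $n$ in $\tau$, and at most $ne^{2n/d}/(W\delta)=1/(16\mu)$ in $x_i$. This proves the claim.

A real Lipschitz function extends to the whole space with the same constant (McShane, 1934). Extend $F$ and truncate it to $[0,1]$. Since $n\ge d$, we have $\sum_ie^{-2n|\tau-i/d|}<3$. It follows that $|f|\le\sqrt6$ and that $f$ is $2$-Lipschitz. The reward is $1$-Lipschitz, so the problem is admissible.

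We now have $z_H=\mu\Phi$. Thus $|R(s_H)|\le\mu$ always, and by (5) the reward is zero after at most $K$ transitions.

Next, $\Psi=Hy_H$, so $R(s_H)\Psi\ge0$ for every word. The Paley–Zygmund inequality gives $\Pr\{|\Psi|\ge\sqrt H/2\}\ge3/16$. By (4), this event and $\Phi\ge1/2$ occur together with probability at least $1/16$. When they do, $|R(s_H)|\ge\mu/4$, because $\mu\le\sqrt\delta$. Hence

$$g\ge\frac{\mu\sqrt H}{128}=\frac{n^{-3/2}e^{-2n/d}}{128}.$$

The stated bound follows from $n\le C(1+\kappa)$ and $n/d\le2+4n/N$.

Finally, the rewards $R$ and $-R$ have gradients $g$ and $-g$, and give identical observations under the budget $K$. Any estimator has error at least $g$ on one of them. $\square$

Since $1+\kappa\le Ne^{\kappa/N}$, the theorem gives $g\ge cN^{-3/2}e^{-C\kappa/N}$. For a sufficiently small constant $c_1$, the choice $K=\lfloor c_1K_\varepsilon\rfloor$ is allowed and makes this at least $cN^{-3/2}\varepsilon^{1/8}$. Therefore

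$$g\ge4\varepsilon\qquad\text{when }K=\lfloor c_1K_\varepsilon\rfloor\text{ and }\varepsilon\le c/N^2.\tag{7}$$

## 5. Episodic Sorting Algorithm

### 5.1 Sorted Episodes

Divide the episode into blocks of $b$ steps, the last possibly shorter. Let $y_t$ be the state at the start of the block containing $t$. At the start of each block, the agent draws all its actions $\alpha_t=A(y_t,u_t)$ and then executes them *in sorted order*.

This makes at most $M\lceil H/b\rceil$ transitions. Unlike holding an action, it preserves the fluctuations of the action counts. Let $s_H^b$ be the final state, and let $\Psi^b=\sum_t\psi(y_t,\alpha_t)$. The case $b=1$ is an ordinary episode of $\pi$.

Let $\beta$ be the reward of an independent sorted episode with block length at most $\sqrt H$. Define

$$G^b=(R(s_H^b)-\beta)\Psi^b.$$

**Lemma 2: Sorting Approximation.** *We have $EG^1=g$ and $\|G^1\|_2\le C$. If $G^b$ and $G^1$ use the same $u_t$ and $\beta$, then $\|G^b-G^1\|_2\le Cb\sqrt\delta$.*

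**Proof:** Put $y_H=s_H^b$ and $\hat s_t=\delta\sum_{j<t}f(y_j,\alpha_j)$. Within a block the state moves by at most $kb\delta$. Evaluating $f$ at the start of the block therefore changes each step by at most $k^2b\delta^2$. After this change, the sum over a block does not depend on the order of its actions. Hence $|y_t-\hat s_t|\le Cb\delta$ for all $t\le H$.

Let $(s_t,a_t)$ be the ordinary episode, and put $Z_t=b+\#\{j<t:\alpha_j\ne a_j\}$. Then

$$|y_t-s_t|\le C\delta Z_t+k\delta\sum_{j<t}|y_j-s_j|.$$

As $Z_t$ is nondecreasing, Gronwall's inequality gives $|y_t-s_t|\le C\delta Z_t$.

The variables $y_t,s_t,Z_t$ depend only on $u_0,\dots,u_{t-1}$. By (3), $Z_t$ increases by one with conditional probability at most $C\delta Z_t$. Thus $EZ_{t+1}^4\le(1+C\delta)EZ_t^4$, and $\|Z_H\|_4\le Cb$. Also $|\Psi^b-\Psi|\le2kZ_H+k\sum_t|y_t-s_t|\le CZ_H$. We obtain

$$\|s_H^b-s_H\|_4\le Cb\delta,\qquad\|\Psi^b-\Psi\|_4\le Cb.\tag{8}$$

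Applying (8) and Lemma 1(a) to the baseline episode shows that $\|\beta-R(\bar s_H)\|_4\le C\sqrt\delta$. Hence $\|R(s_H)-\beta\|_4\le C\sqrt\delta$. Together with (2), this proves the claims about $G^1$.

Since $\Psi^b$ is a martingale sum, $\|\Psi^b\|_4\le C\sqrt H$. The last claim follows from (8) and

$$G^b-G^1=(R(s_H^b)-R(s_H))\Psi^b+(R(s_H)-\beta)(\Psi^b-\Psi).\qquad\square$$

For $4M\sqrt H\le K<H$, use $b=\lceil2MH/K\rceil$ in both episodes and average independent copies of $G^b$. This respects the budget $K$ and proves

$$\mathrm{err}(K)\le C\kappa^{-1/2}.\tag{9}$$

For smaller $K$, (9) holds by returning zero. For $K\ge H$, it holds with $b=1$.

### 5.2 An Unbiased Estimate

Let $2^J\le\sqrt H<2^{J+1}$. For $0\le\ell\le J$, *level* $\ell$ uses block length $2^{J-\ell}$, and its estimate is denoted $G_\ell$. The *Sorting Algorithm* is:

**STEP 1:** *Sample a baseline.* Run an episode at level $0$, and call its reward $\beta$.

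**STEP 2:** *Sample a correction.* Independently draw $\ell\in\{1,\dots,J\}$ with probability $p_\ell\propto2^{-3\ell/2}$. Run levels $0$, $\ell-1$ and $\ell$ with one fresh sequence $(u_t)$.

**STEP 3:** *Estimate the gradient.* Return $\hat g=G_0+(G_\ell-G_{\ell-1})/p_\ell$.

**Theorem 2: Unbiased Estimation.** *On every admissible problem, the Sorting Algorithm has $E\hat g=g$ and $E\hat g^2\le C$. Its four episodes make at most $C\sqrt H$ transitions in expectation.*

*Conversely, let $N\ge4$ and $H\ge2^{15}$. If an estimator is unbiased and has $E\hat g^2\le w$ on all admissible problems, then on some such problem it makes at least $c\sqrt H/w$ expected transitions.*

**Proof:** The expectation telescopes to $EG_J=g$. Lemma 2 gives $\|G_0\|_2\le C$ and $\|G_\ell-G_{\ell-1}\|_2\le C2^{-\ell}$. Thus

$$E\hat g^2\le C+C\sum_\ell4^{-\ell}/p_\ell\le C.$$

Level $\ell$ makes at most $4M2^\ell\sqrt H$ transitions, and $\sum_\ell p_\ell2^\ell\le C$.

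For the converse, apply Theorem 1 with $K=\lfloor2^{-15}\sqrt H\rfloor$, so that $g\ge c$. Run the estimator on $R$ and $-R$ with the same internal randomness, obtaining $\hat g_+$ and $\hat g_-$. The runs agree until an episode with more than $K$ transitions has ended. Let $\Gamma$ be the event that such an episode occurs. Then

$$2g=E[(\hat g_+-\hat g_-)\mathbf 1_\Gamma]\le2\sqrt{w\Pr(\Gamma)}.$$

The expected number of transitions is therefore at least $(K+1)g^2/w$. $\square$

## 6. Episodic Covering Algorithm

### 6.1 Reaching Typical States

Let $S_t(K)$ be the set of states reached from $0$ by words of length $t$ with at most $K$ transitions. For an episode of $\pi$, let $D_t=\operatorname{dist}(s_t,S_t(K))$. The next theorem needs no controllability assumption.

**Theorem 3: Reachability with Few Transitions.** *There are constants $\eta_0\in(0,1/2]$ and $C_0$ such that, if $0<\eta\le\eta_0$ and $K^2\ge C_0NH\log(1/\eta)$, then in every admissible problem and for every $t\le H$,*

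$$ED_t\le C\eta\sqrt\delta,\qquad\|D_t\|_4\le C\sqrt\delta.$$

**Proof:** The case $t=0$ is trivial, so fix $t\ge1$. Let $B$ be the closed ball of radius $\eta\sqrt\delta$ about $0$. Let $B'$ be the ball of radius $\sqrt\delta/\eta$ about $\bar s_t$. Let $P$ be the law of a trajectory $(x_0,a_0,\dots,x_t)$ of $\pi$ with $x_0$ uniform on $B$.

Write $T_a(x)=x+\delta f(x,a)$. Since $k\delta\le1/2$, each $T_a$ is a bijection of $\mathbb R^N$ whose inverse is $(1-k\delta)^{-1}$-Lipschitz.

*Counting transitions.* Consider words of length $j+1$ that end in $a$ and whose first $j$ actions carry some point of $B$ to $x$. Let $\nu_j(x,a)$ be the least number of transitions in such a word, or $H+1$ if there is none. These functions are Borel, and $\nu_0=0$ on $B$. Changing or repeating the last action shows that

$$|\nu_j(x,a)-\nu_j(x,a')|\le1,\qquad\nu_{j+1}(T_ax,a)\le\nu_j(x,a).\tag{10}$$

Center them by setting

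$$h_j(x,a)=\nu_j(x,a)-\sum_{a'}\pi(x,a')\nu_j(x,a').$$

Along a trajectory starting in $B$, the second inequality of (10) telescopes to

$$\nu_t(x_t,a_{t-1})\le\sum_{j=1}^{t-1}\big[\nu_j(x_j,a_j)-\nu_j(x_j,a_{j-1})\big]=U-V,\tag{11}$$

where

$$U=\sum_{j=1}^{t-1}h_j(x_j,a_j),\qquad V=\sum_{j=1}^{t-1}h_j(x_j,a_{j-1}).$$

*The forward sum.* Under $P$, the terms of $U$ are martingale differences. By (10), each has conditional range of length at most one. The Azuma–Hoeffding inequality gives $P\{U>K/2\}\le e^{-\kappa/2}$.

*The backward sum.* Define a second law $P^{\leftarrow}$ on trajectories. Draw $x_t$ uniformly from $B'$. Then, for $j=t,\dots,1$, draw $a_{j-1}$ from $\pi(x_j,\cdot)$ and set $x_{j-1}=T_{a_{j-1}}^{-1}x_j$. Under this law the terms of $V$, read backwards, are martingale differences. Hence $P^{\leftarrow}\{V<-K/2\}\le e^{-\kappa/2}$.

*Comparing the laws.* A trajectory is determined by its word and its endpoint $x_t$. Take densities with respect to counting measure on words and Lebesgue measure on endpoints. For $x_t\in B'$, the density of $P^{\leftarrow}$ is

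$$\frac1{\operatorname{vol}B'}\prod_{j<t}\pi(x_{j+1},a_j).$$

For a fixed word, the map $x_t\mapsto x_0$ is $e^{2k}$-Lipschitz, so it expands volume by at most $e^{2kN}$. The density of $P$ is therefore at most

$$\frac{e^{2kN}}{\operatorname{vol}B}\prod_{j<t}\pi(x_j,a_j).$$

Since $\log\pi$ is $k$-Lipschitz and each step has length at most $k\delta$, the two products differ by a factor of at most $e^{k^2}$. Thus

$$P\le e^{k^2+2kN}\eta^{-2N}P^{\leftarrow}\quad\text{on }\{x_t\in B'\}.$$

Lemma 1(a) gives $P\{x_t\notin B'\}\le C\eta^2$. Combining these bounds with (11), and taking $C_0$ large,

$$P\{\nu_t(x_t,a_{t-1})>K\}\le C\eta^2+\big(1+e^{k^2+2kN}\eta^{-2N}\big)e^{-\kappa/2}\le C\eta^2.\tag{12}$$

*Returning to the initial state $0$.* Outside the event in (12), some word with at most $K$ transitions carries a point of $B$ to $x_t$. The same word, started at $0$, ends within $e^k\eta\sqrt\delta$ of $x_t$.

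For $\eta_0$ small, this happens with probability at least $3/4$. By Lemma 1(a), $|x_t-\bar s_t|\le C\sqrt\delta$ also has probability at least $3/4$. The two events intersect, so $\operatorname{dist}(\bar s_t,S_t(K))\le C\sqrt\delta$.

By Lemma 1(a) again, both $D_t$ and $\operatorname{dist}(x_t,S_t(K))$ have $L^4$ norm at most $C\sqrt\delta$. Applying Cauchy–Schwarz on the event in (12) gives

$$E\operatorname{dist}(x_t,S_t(K))\le C\eta\sqrt\delta.$$

Finally, Lemma 1(b) couples $x_t$ and $s_t$ with $E|x_t-s_t|\le C\eta\sqrt\delta$. $\square$

### 6.2 The Optimal Budget

Take $K$ and $\eta$ as in Theorem 3. All states lie in the ball of radius $k$. Partition it into at most $(C/\zeta)^N$ cells of diameter at most $\zeta=\eta\delta^{3/2}$. The *Covering Algorithm* starts with the empty word as its only retained word, and performs Steps 1 and 2 for $t=0,\dots,H-1$.

**STEP 1:** *Extend.* For each retained word of length $t$ and each action $a$, run an episode that executes the word and then holds $a$ to the end.

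**STEP 2:** *Prune.* Among the resulting words of length $t+1$ with at most $K$ transitions, retain one for each combination of transition count, last action and endpoint cell.

**STEP 3:** *Estimate the gradient.* After the last round, choose any admissible $(f',R',\pi)$ that agrees with all observations, and return its gradient.

Each episode has at most $K+1$ transitions, and there are at most $(H/\eta)^{CN}$ episodes.

**Theorem 4: Optimal Transition Budget.** *For all $N$ and $K$,*

$$\mathrm{err}(K)\le Ce^{-cK^2/(NH)}.$$

*If $N\ge4$, $H\ge2^{15}$ and $\varepsilon\le c/N^2$, the least $K$ with $\mathrm{err}(K)\le\varepsilon$ lies between $cK_\varepsilon$ and $CK_\varepsilon$.*

**Proof:** By induction, every word of length $t$ with at most $K$ transitions has a retained counterpart with the same transition count and last action. Their endpoints differ by at most $e_t$, where $e_0=0$ and $e_{t+1}=(1+k\delta)e_t+\zeta$. Thus $e_t\le e^k\eta\sqrt\delta$.

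At retained endpoints, the observations determine $f$ for every action when $t<H$, and determine $R$ when $t=H$. Both problems are Lipschitz, so

$$|(f-f')(s_t,a_t)|\le2k(D_t+e_t),\qquad|(R-R')(s_H)|\le2k(D_H+e_H).$$

Theorem 3 and Lemma 1(c) give $\mathrm{err}(K+1)\le C\sqrt\eta$. Take $\eta=e^{-K^2/(C_0NH)}$ if this is at most $\eta_0$. Otherwise return zero and use $|g|\le C$. Adjusting constants proves the first claim.

A budget of $C\sqrt{NH\log(1/\varepsilon)}$ therefore suffices for error $\varepsilon$. So does a budget of $H$, which allows every word. The lower bound follows from Theorem 1 and (7). $\square$

Theorems 1 and 4, together with (9), prove (1).

## 7. Noisy Rewards

Suppose now that $f$ is known, but each reward is observed with independent $\mathcal N(0,\sigma^2)$ noise. We remove the budget on individual episodes. The *cost* of an estimator is its worst-case expected number of transitions over all episodes.

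**Theorem 5: Total Transitions.** *Let $N\ge4$, $H\ge2^{15}$, $\varepsilon\le c/N^2$ and $\sigma^2\ge1/H$. With known dynamics, the least cost of achieving error $\varepsilon$ on all admissible problems is*

$$\Theta\Big(\frac{\sigma^2H}{\varepsilon^2}\min\big\{H,\sqrt{NH\log(1/\varepsilon)}\big\}\Big).$$

**Proof:** For the upper bound, take $\eta=c\varepsilon^2$. The conclusions of Theorem 3 hold for some $K\le CK_\varepsilon$, since they are trivial for $K=H$.

Simulate an episode of $\pi$ using $f$, obtaining $s_H$ and $\Psi$. Execute a word with at most $K$ transitions whose endpoint is nearest to $s_H$, and observe its reward $r$. Obtain $r'$ from an independent repetition. As in Lemma 1(c), the estimate $(r-r')\Psi$ has bias at most

$$kE[D_H|\Psi|]\le k\|D_H\|_1^{1/2}\|D_H\|_2^{1/2}\|\Psi\|_4\le C\sqrt\eta\le\varepsilon/2.$$

Theorem 3 and Lemma 1(a) give $\|r-r'\|_4\le C(\sqrt\delta+\sigma)$. The second moment of the estimate is thus at most $C\sigma^2H$, and averaging $\lceil C\sigma^2H/\varepsilon^2\rceil$ copies suffices.

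For the lower bound, take the problem in (7) and multiply its reward by $\pm4\varepsilon/g$. The two resulting problems have gradients $\pm4\varepsilon$, and their mean rewards are bounded by $512\varepsilon\sqrt\delta$ in absolute value.

An estimator with error $\varepsilon$ identifies the sign with probability at least $3/4$. The Kullback–Leibler divergence between its two laws of observations is therefore at least $\frac12\log3$. In the chain rule for this divergence, an episode with at most $K$ transitions contributes zero, and any other contributes at most $C\varepsilon^2\delta/\sigma^2$.

The expected number of episodes with more than $K$ transitions is thus at least $c\sigma^2H/\varepsilon^2$. Each makes at least $c_1K_\varepsilon$ transitions. $\square$

## 8. Discussion and Conclusion

In deterministic Lipschitz environments, the transitions used for a gradient estimate of fixed accuracy can be reduced from order $H$ to order $\sqrt H$. For $N\ge4$, no estimator does better in the worst case. Theorem 2 attains this order without a learned value function, which supports the case made by Grudic and Ungar for direct sampling.

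ATPG itself does not recover the gradient in this setting. With an undiscounted final reward, all Monte Carlo returns within an episode are equal, so the differences it takes are zero. Yet Theorem 1 gives such problems with $g\ge c$ for arbitrarily small steps. The difficulty is that a return which is unbiased given $(s_t,a_t)$ need not remain so given $a_{t+1}$ as well.

Some regularity of the dynamics is necessary. With the two-action policy of Section 4, consider the updates $p\leftarrow\delta a$, $y\leftarrow y+\delta a$ and $z\leftarrow z+|\delta a-p|/2$, made simultaneously. Give reward $\operatorname{sign}(y)\min\{|y|,(z-1/4)_+\}$. The steps are $O(\delta)$, $Q^\pi$ is Lipschitz, and $g\to1$. But $z$ counts transitions, and every episode with at most $H/4-1$ of them has reward zero. Lipschitz conditions on $Q^\pi$ and $\pi$ alone therefore allow only a constant-factor saving.

Our results have limits. The hard environments depend on $H$ and $K$ and are only Lipschitz, so smoother problems may need fewer transitions. The Covering Algorithm uses a number of episodes exponential in $N$, and we make no claim about its running time. The bounds in (1) leave a polynomial gap in $\kappa$ when the dimension is large compared with $\kappa$. Closing that gap, and treating stochastic dynamics, remain open.
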